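# Limits of One-shot Optimal Transport Layers: Nearly Tight Constraint-Violation Bounds for Spanning Trees at Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot neural solvers for combinatorial optimization (CO) can enforce a cardinality constraint with an optimal transport (OT) layer, whose constraint violation (CV) shrinks with its temperature. This was proposed as a first step towards general constraints. We show that the approach fails on spanning trees, although they have a compact linear program.

We consider any OT layer with $N$ arcs, fixed real marginals and a fixed affine read-out, whose costs are either induced by scores through the read-out or unrestricted. For $2\le N\le 2^{cn^{1/4}}$, and at every temperature and noise level, the layer either has worst-case Euclidean CV $\Omega(\sqrt n/\log^6N)$ for spanning trees of $K_n$, or stays that far from some tree. The plain top-$(n-1)$ layer, which ignores cycles, already achieves $\sqrt{2n}$. Polynomial-size OT layers therefore improve on it by at most a polylogarithmic factor. We also show that the smallest exact encoding has $2^{\Theta(n)}$ arcs. Both results apply to capacitated flow-based extended formulations, for which Fiorini and Pashkovich asked for lower bounds.

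## 1 Introduction

A one-shot CO network predicts a whole solution in one pass, so its last layer is responsible for feasibility. Entropic OT is a popular choice for this layer because Sinkhorn iterations are parallel and differentiable (Cuturi, 2013). It handles assignments (Mena et al., 2018) and top-$k$ selection (Xie et al., 2020). Wang et al. (2023) bound the CV of a Gumbel-Sinkhorn top-$k$ layer, and name as their long-term goal a general framework with arbitrarily small CV. This raises a basic question: *can a larger transport problem enforce any tractable constraint, at least approximately?*

An OT layer regularizes a linear program (LP), so it inherits LP lower bounds such as that of Rothvoss (2017) for non-bipartite matchings. Those bounds say nothing about constraints that have small LPs. Spanning trees are the natural test. They form a matroid, as cardinality constraints do. They have an LP of size $O(n^3)$ (Martin, 1991) and a differentiable layer based on determinants (Paulus et al., 2020). On planar graphs they even have an exact OT encoding of linear size, by the Temperley bijection (Kenyon et al., 2000).

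On the complete graph the answer turns out to be negative, even when the permitted violation is close to the trivial bound.

Table 1: Size lower bounds for restricted formulations on $n$ vertices.

| source | model | constraint | accuracy | size |
|---|---|---|---|---|
| Fiorini & Pashkovich (2015) | uncapacitated flows | matchings, tours | exact | $2^{\Omega(n)}$ |
| Jukna & Seiwert (2019) | tropical circuits | spanning trees | exact | $2^{\Omega(\sqrt n)}$ |
| Theorem 2.6 | OT, capacitated flows | spanning trees | exact | $2^{\Theta(n)}$ |
| Theorem 2.4 | OT, capacitated flows | spanning trees | Euclidean error $n^{1/2-\gamma}$, $0<\gamma\le\frac12$ | $2^{\Omega(n^{\gamma/6})}$ |

**The contributions are as follows.** All concern layers with fixed marginals and affine read-out.

- **Nearly Tight Bound on Constraint Violation.** Among polynomial-size OT layers that can approach every spanning tree, the least worst-case CV is $\sqrt n$ up to polylogarithmic factors. Forbidding only triangles already gives the lower bound.
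- **Tight Bound for Exact Encoding.** Exact encodings need $2^{\Omega(n)}$ arcs, even with arbitrary real marginals and coefficients. This matches dynamic programming up to the constant in the exponent.
- **A Lower-Bound Method that Tolerates Error.** The dual potentials of any small, nearly correct layer can be recentered to be sparse. An inequality on nine vertices then rules out sparse potentials.

## 2 Spanning-Tree-Constrained Transport Layers

Let $V$ and $E$ be the vertices and edges of $K_n$. We identify subgraphs with vectors in $\{0,1\}^E$, and write $P_n$ for the convex hull of the spanning trees. The Hausdorff distance in the $\ell_q$ norm is $\mathrm{dist}_q$.

### 2.1 OT Layers and Their Constraint Violation

**Definition 2.1** (OT layer). An OT layer of size $N$ consists of sources and sinks with positive real masses, $N$ arcs from sources to sinks, and an affine read-out $\pi(f)=\Pi f+x^0\in\mathbb R^E$. Parallel arcs are allowed. The set $Q\subset\mathbb R^N_{\ge0}$ of transport plans is assumed nonempty. On scores $\mathbf s\in\mathbb R^E$ the layer outputs

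$$x(\mathbf s)=\pi\Big(\arg\min_{f\in Q}\ \langle G-\Pi^\top\mathbf s,\,f\rangle+\tau\sum_af_a\log f_a\Big).$$

Here $\tau>0$, and $G$ is a noise vector with any fixed distribution.

The Sinkhorn and Gumbel-Sinkhorn layers of Wang et al. (2023) are the case of two sinks, up to scaling.

Any flow network with $N$ arcs and finite capacities is an OT layer of size at most $2N$. Indeed, turn each arc into a source whose mass is its capacity. This source sends the arc's flow to its head and the unused capacity to its tail.

**Definition 2.2** (CV and reach error). For a feasible set $\mathcal H\subseteq\{0,1\}^E$, put

$$CV=\sup_{\mathbf s}\ \mathbb E\min_{h\in\mathcal H}\|x(\mathbf s)-h\|_2,\qquad RE=\max_{h\in\mathcal H}\ \inf_{\mathbf s}\ \mathbb E\|x(\mathbf s)-h\|_2 .$$

The first quantity is the CV of Wang et al. (2023), measured on the decision vector and in the worst case over scores. The second excludes layers that stay feasible by giving up solutions, such as a layer with constant output.

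**Proposition 2.3.** *For every temperature and noise distribution, $\max\{CV,RE\}\ge\mathrm{dist}_2(\pi(Q),\mathrm{conv}\,\mathcal H)$. This remains true if the input ranges over all cost vectors in place of $-\Pi^\top\mathbf s$.*

*Proof.* The distance to $\mathrm{conv}\,\mathcal H$ is convex, so its maximum over $\pi(Q)$ is attained at a vertex $v$. Take $\mathbf s$ whose unique maximizer over $\pi(Q)$ is $v$. For each value of $G$, the noise and entropy terms are bounded on $Q$, so $x(\lambda\mathbf s)\to v$ as $\lambda\to\infty$. By bounded convergence, $CV$ is at least the distance from $v$ to $\mathrm{conv}\,\mathcal H$. All outputs lie in $\pi(Q)$, so $RE$ is at least the distance from any $h\in\mathcal H$ to $\pi(Q)$. Convexity extends this to $\mathrm{conv}\,\mathcal H$. □

The directions $\mathbf s$ in this proof form an open cone, so the violation found below is not caused by tied scores.

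### 2.2 Approximate Encodings

**Theorem 2.4.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal H$ be a family of triangle-free subgraphs of $K_n$ that contains every spanning tree. For every OT layer of size $2\le N\le2^{cn^{1/4}}$ and every $q\in[1,\infty]$,*

$$\mathrm{dist}_q(\pi(Q),\mathrm{conv}\,\mathcal H)\ \ge\ \frac{c\,n^{1/q}}{(\log N)^{4+4/q}} .$$

*Proof sketch:* Each triangle inequality has a dual potential on the nodes of the layer. We fix a random forest and use the inequalities tight on it to define a metric on these nodes. Plans for trees containing the forest have small total length in this metric. Since there are few nodes, the metric also controls most of the other potentials. A hierarchical clustering then recenters the potentials so that they are sparse at every node, while barely changing their increments. On nine vertices, we exhibit a nondecreasing function of sparse potentials whose total increment is negative, a contradiction. Averaging over disjoint blocks of vertices gives the factor $n^{1/q}$. The full proof is in Appendix C.2. □

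**Corollary 2.5.** *For spanning trees, every OT layer of size $2\le N\le 2^{cn^{1/4}}$ has $\max\{CV,RE\}\ge c\sqrt n/\log^6N$. The top-$(n-1)$ layer has size $n(n-1)$, $RE=0$ and $CV\le\sqrt{2n}$.*

*Proof.* The first claim combines Proposition 2.3 and Theorem 2.4. For the second, $\pi(Q)=\{x\in[0,1]^E:\sum_ex_e=n-1\}$. Every tree $h$ is a vertex of this set, so it is a limit of outputs. Every point $x$ of the set has $\|x-h\|_2^2\le\|x\|_2^2+\|h\|_2^2\le2n$. □

### 2.3 Exact Encodings

Suppose that tuning the temperature and noise of one layer drives both errors to zero. Proposition 2.3 then forces $\pi(Q)=P_n$.

**Theorem 2.6.** *The least size of an OT layer with $\pi(Q)=P_n$ is $2^{\Theta(n)}$.*

*Proof sketch:* The clustering is replaced by the connected components of the arcs used on a face of $Q$. Each component contributes equally to all free edges. This lets one random forest serve every vertex, so $O(\log N)$ vertices suffice for the contradiction. The full proof is in Appendix C.3. □

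## 3 Consequences for Other Tasks

**Dependency Trees.** Adding the two orientations of each edge maps the polytope of arborescences with a fixed root onto $P_n$. This map increases $\ell_q$ distances by at most a factor of two. Both lower bounds therefore hold for arborescences of the complete digraph.

**Minimum Spanning Tree as Minimum-Cost Flow.** Fix a capacitated network with $2\le N\le2^{c'n^{1/4}}$ arcs, for a small constant $c'$, whose arc costs are linear in the edge weights of $K_n$. For some weights in $[-1,1]^E$, its optimal value differs from the minimum spanning tree weight by $\Omega(n/\log^8N)$. This is Theorem 2.4 with $q=1$, because $\mathrm{dist}_1$ equals the largest difference of support functions on $[-1,1]^E$. Always answering zero has error below $n$.

**Monotone Projections.** The spanning tree polynomial of $K_n$ is a determinant of order $n-1$. If it is a monotone projection of a permanent, then a face of the corresponding Birkhoff polytope projects onto $P_n$ (Grochow, 2017, Lemma 3.1). Such a face is an OT layer, so the permanent must have order $2^{\Omega(n)}$.

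## 4 Conclusions

The control over CV that a single OT layer offers for cardinality constraints does not extend to all matroids, or to all constraints with compact LPs. For spanning trees, a polynomial-size layer with fixed marginals and affine read-out is only polylogarithmically better than one that counts edges. A general one-shot solver needs a further ingredient, such as a determinant, a general LP layer or a nonlinear decoder.

## A Related Work

**Constraint Layers.** Wang et al. (2023) study the violation caused by entropic smoothing when the underlying polytope is correct. We study the violation that remains because no small transport polytope has the right image. Rafiey et al. (2026) and Soleymani et al. (2026) obtain feasibility from discrete optimization oracles, and our bounds do not apply to their methods.

**Extended Formulations.** The closest work is Fiorini & Pashkovich (2015). They prove exponential bounds for uncapacitated flows by splitting a source-sink path at a node, and leave capacitated flows as their first open problem. Rothvoss (2017) settles their suggested examples, matchings and tours, by bounding all LPs. Braun et al. (2012) develop such bounds for approximate LPs. Bounds against all LPs cannot exceed $O(n^3)$ for spanning trees, by Martin (1991). Jukna & Seiwert (2019) and Hertrich & Stargalla (2026) prove lower bounds for undirected and directed spanning trees in tropical circuit models. These model dynamic programming rather than transport. We know of no published superpolynomial lower bound for capacitated flow formulations of $P_n$.

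**Borrowed Ideas.** Lemma C.1 is inspired by the inclusion-exclusion arguments showing that the cycle matroid of $K_4$ is not a gammoid (see Mason, 1972), and by the limits on graph cuts found by Živný et al. (2009). It uses a symmetric Lovász extension. Hiding a small instance in a random large one is familiar from Rothvoss (2017). The recentering combines the partitions of Fakcharoenphol et al. (2004) with the standard heavy-child rule.

## B Limitations

1) The marginals and read-out may be learned, but may not depend on the input. Nonlinear decoders and stacks of layers are not covered. Neither are encoders that confine the costs to some other special family.

2) The bounds are worst-case over scores and concern the complete graph. They do not predict the CV of a trained network on a given distribution.

3) The logarithmic factors are not optimized. We do not know whether polynomial size forces a constant error in a single coordinate.

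## C Proof of Theorems

We first fix notation. *Vertices* and *edges* belong to $K_n$, while *nodes* and *arcs* belong to the layer. The node set $W$ has at most $2N$ elements.

For $\phi:W\to\mathbb R$, let $\Delta_a\phi$ be its value at the sink of arc $a$ minus its value at the source. The marginals are fixed, so

$$b(\phi):=\langle f,\Delta\phi\rangle\quad\text{is the same for all }f\in Q. \tag{1}$$

Call a layer **$\varepsilon$-accurate** if the following hold.

- Every $x\in\pi(Q)$ satisfies $-\varepsilon\le x_e\le1+\varepsilon$ for all edges $e$, and $x(t):=\sum_{e\subset t}x_e\le2+\varepsilon$ for all triangles $t$.
- Every spanning tree $T$ has a plan $f^T\in Q$ with $\|\pi(f^T)-T\|_\infty\le\varepsilon$.

Delete the arcs that vanish on all of $Q$, so that $Q$ contains a strictly positive plan. By Farkas' lemma, an affine function that is nonnegative on $Q$ agrees there with $\langle f,y\rangle$ for some $y\ge0$. The constant term can be absorbed because $\sum_af_a$ is a positive constant. An $\varepsilon$-accurate layer thus has nonnegative arc vectors such that, for $x=\pi(f)$,

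$$\langle f,y(e)\rangle=x_e+\varepsilon,\qquad\langle f,\bar y(e)\rangle=1+\varepsilon-x_e,\qquad\langle f,\sigma(t)\rangle=2+\varepsilon-x(t).$$

If $\langle f,z\rangle$ is constant on $Q$, then $z$ is orthogonal to all circulations, since a positive plan exists. Hence $z=\Delta\phi$ for some $\phi$. This gives **potentials** $D(e),p(t):W\to\mathbb R$ with

$$\Delta D(e)=y(e)+\bar y(e),\qquad\Delta p(t)=\sigma(t)+\sum_{e\subset t}y(e). \tag{2}$$

A **cherry** $\chi=\{e',e''\}$ is a path with two edges. It spans a triangle $t$ and misses one edge $e$ of $t$. Its **defect** is the node function $\delta(\chi)=p(t)-D(e')-D(e'')$, which satisfies

$$\Delta\delta(\chi)=\sigma(t)+y(e)-\bar y(e')-\bar y(e'').$$

For every spanning tree $T\supseteq\chi$, accuracy gives

$$\langle f^T,\sigma(t)\rangle\le4\varepsilon,\qquad\langle f^T,y(e)\rangle,\ \langle f^T,\bar y(e')\rangle,\ \langle f^T,\bar y(e'')\rangle\le2\varepsilon,\qquad\langle f^T,|\Delta\delta(\chi)|\rangle\le10\varepsilon. \tag{3}$$

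Given a vertex $r$, an ordered pair $(u,v)$ of other vertices defines the **fork** $\{ru,rv\}$ and the **leg** $\{ru,uv\}$. The three cherries on $ruv$ are one fork and two legs.

### C.1 Three Lemmas

**Lemma C.1** (Nine stars). *There is an absolute constant $\xi_0>0$ with the following property. Let $R$ be a set of nine vertices. Take plans $f^r\in Q$ for $r\in R$, arc vectors $y(e)\ge0$, and any node functions $X(t)$ for the triangles $t\subset R$. With sums over distinct vertices of $R$ and over triangles $t\subset R$, put*

$$\begin{aligned}
\xi_1&=\sum_{r,s}\big|\langle f^r,y(rs)\rangle-1\big|,\\
\xi_2&=\sum_{r,s,u}\big\langle f^r,|\Delta X(rsu)-y(rs)-y(ru)|\big\rangle,\\
\xi_3&=\sum_{r,t}\big\langle f^r,(\Delta X(t))^-\big\rangle,\\
\xi_4&=\sum_{r,s,u,v}\ \sum_af^r_a\,y_a(rs)\,\mathbf 1[X(ruv)\ne0\text{ at an end of }a].
\end{aligned}$$

*Then $\xi:=\xi_1+\xi_2+\xi_3+\xi_4\ge\xi_0$.*

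*Proof.* A *fan* is a set of three triangles whose common intersection is exactly one vertex. For a family $\mathcal S$ of triangles in $R$, define

$$\varphi(\mathcal S)=\#\{\text{edges covered by }\mathcal S\}-2|\mathcal S|+\#\{\text{fans contained in }\mathcal S\}.$$

This function is nondecreasing. To see this, add a new triangle $t$ of which $j$ edges are already covered. Any two of these edges, with one covering triangle for each, give a new fan containing $t$. Different pairs of edges give fans with different common vertices. So $\varphi$ increases by at least $(3-j)-2+\binom j2=(j-1)(j-2)/2\ge0$.

Consequently

$$\hat\varphi(X)=\int_0^\infty\big[\varphi(\{t:X(t)>\theta\})-\varphi(\{t:X(t)<-\theta\})\big]\,d\theta$$

is nondecreasing in each coordinate. Integrating term by term gives

$$\hat\varphi=\sum_e\Phi_e-2\sum_tX(t)+\sum_{\text{fans }\Gamma}\Psi_\Gamma, \tag{4}$$

where

$$\Phi_e=\max_{t\supset e}X(t)^+-\max_{t\supset e}X(t)^-,\qquad\Psi_\Gamma=\min_{t\in\Gamma}X(t)^+-\min_{t\in\Gamma}X(t)^- .$$

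Both $\Phi_e$ and $\Psi_\Gamma$ are 2-Lipschitz in the maximum norm. Regard all of these as node functions. Monotonicity and the Lipschitz property give $\Delta_a\hat\varphi\ge-O(\sum_t(\Delta_aX(t))^-)$, so $b(\hat\varphi)\ge-O(\xi)$.

We now bound $b(\hat\varphi)$ from above. By (1), each term of (4) may be evaluated on a different plan. Fix $r$. Call an arc *$s$-clean* if $X(ruv)=0$ at both its ends for all $u,v\notin\{r,s\}$. Put

$$\omega_a=\sum_{s,u}|\Delta_aX(rsu)-y_a(rs)-y_a(ru)|+\sum_{s:\ a\text{ is not }s\text{-clean}}y_a(rs),$$

so that $\langle f^r,\omega\rangle\le\xi$. We claim that for every $s$, and every fan $\Gamma$ with common vertex $r$,

$$\Delta_a\Psi_\Gamma\le O(\omega_a),\qquad\Delta_a\Phi_{rs}\le2y_a(rs)+\sum_{u\ne r,s}y_a(ru)+O(\omega_a). \tag{5}$$

If $a$ is clean for no vertex, then every $X(t)$ with $r\in t$ changes by $O(\omega_a)$, and (5) follows.

Otherwise let $a$ be $s'$-clean. For $u\notin\{r,s'\}$, choose $v\notin\{r,s',u\}$. Then $\Delta_aX(ruv)=0$, so $y_a(ru)\le\omega_a$. Three observations prove (5).

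- Some triangle of $\Gamma$ avoids $s'$, so $\Psi_\Gamma=0$ at both ends of $a$.
- If $s=s'$, each $X(rsu)$ changes by at most $y_a(rs)+O(\omega_a)$ in absolute value, and the Lipschitz bound applies.
- If $s\ne s'$, then $\Phi_{rs}=X(rss')$ at both ends, and its increment is at most $y_a(rs)+y_a(rs')+\omega_a$.

Summing (5) against $f^r$ gives $b(\Psi_\Gamma)\le O(\xi)$ and $b(\Phi_{rs})\le2+7+O(\xi)$. Also $b(X(rsu))\ge2-O(\xi)$. There are 36 edges and 84 triangles, so

$$-O(\xi)\le b(\hat\varphi)\le36\cdot9-2\cdot84\cdot2+O(\xi)=-12+O(\xi).\qquad\square$$

**Lemma C.2** (Sampling). *Let $j^2K\le\eta|U|$ with $0<\eta<1$. Draw $K$ disjoint ordered $j$-tuples of distinct elements of $U$ uniformly at random. Let a fixed set of such tuples have density $\beta$, and let $\hat\beta$ be the fraction of draws in it. With probability at least $1-2e^{-\eta K/4}$,*

$$\hat\beta\le2\beta+2\eta\qquad\text{and}\qquad\beta\le2\hat\beta+3\eta.$$

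*Proof.* Earlier draws exclude at most an $\eta$ fraction of the tuples. Each draw therefore lands in the set with conditional probability within $\eta$ of $\beta$. Compare with binomial variables and use the Chernoff bounds

$$\Pr[\mathrm{Bin}(K,z)\ge2zK]\le e^{-zK/3},\qquad\Pr[\mathrm{Bin}(K,z)\le zK/2]\le e^{-zK/8}$$

with $z=\beta+\eta$ and $z=\beta-\eta$ respectively. The first claim is trivial if $\beta+\eta>1$, and the second is trivial if $\beta\le3\eta$. □

For nodes $w,w'$, fix a median $\mu(w,w')$ of $D_w(e)-D_{w'}(e)$ over $e\in E$.

**Lemma C.3** (Rigidity). *Let $n\ge16$, $\gamma\le1/8$ and $r\in V$. Suppose that for all but a $\gamma$ fraction of the pairs $\{u,v\}\subset V\setminus r$, all three cherries on $ruv$ satisfy $|\delta_w-\delta_{w'}|\le\theta$. Then, with $\mu=\mu(w,w')$, all but a $2\gamma$ fraction of these pairs satisfy*

$$|D_w(uv)-D_{w'}(uv)-\mu|\le15\theta,\qquad|p_w(ruv)-p_{w'}(ruv)-2\mu|\le15\theta. \tag{6}$$

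*Proof.* Write $\tilde D=D_w-D_{w'}$ and $\tilde p=p_w-p_{w'}$. Call a pair good if it satisfies the hypothesis. For a good pair, the three values of $\tilde D$ on $ruv$ differ pairwise by at most $2\theta$.

Some vertex $v_0$ forms a good pair with all but a $\gamma$ fraction of the other vertices. Put $\mu_r=\tilde D(rv_0)$. All but a $2\gamma$ fraction of the pairs are then good and have a member $u$ with $|\tilde D(ru)-\mu_r|\le2\theta$. For these pairs,

$$|\tilde D(uv)-\mu_r|\le4\theta,\qquad|\tilde p(ruv)-2\mu_r|\le7\theta.$$

They make up more than half of $E$, so $|\mu-\mu_r|\le4\theta$. This gives (6). □

### C.2 Proof of Theorem 2.4

We use the following form of the theorem of Fakcharoenphol et al. (2004).

**FRT theorem.** *Let $(W,d)$ be a finite metric space with nonnegative weights on pairs of distinct points. There are partitions $(\mathcal P_i)_{i\in\mathbb Z}$, each refining the next and running from singletons to $\{W\}$, with two properties. The parts of $\mathcal P_i$ have diameter at most $2^i$. The function $\rho(w,w')=\min\{2^i:w,w'\text{ share a part of }\mathcal P_i\}$ has weighted sum at most $O(\log|W|)$ times that of $d$.*

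**Proposition C.4.** *Let $L=\log_2(2N)$. There are absolute constants $C,c_0>0$ such that, if $n\ge CL^4$, every $\varepsilon$-accurate layer of size $N$ has $\varepsilon\ge c_0/L^4$.*

*Proof.* Accuracy persists when $\varepsilon$ increases, so we may assume $0<\varepsilon\le1$. Let $\alpha\le1/120$ be a small constant, fixed at the end. Only the constants in $O_\alpha(\cdot)$ depend on it. Set

$$\eta=\alpha/L,\qquad K=\lceil C_1L/\eta\rceil,\qquad m=2K+1.$$

Here $C_1=C_1(\alpha)$ is so large that $4m^24^Le^{-\eta K/4}<1$ for all $L\ge1$. Since $K,m=O_\alpha(L^2)$, a large enough $C$ ensures $n\ge\max\{80,\ m+4Km\}$ and $4K\le\eta(n-1)$.

**Step 1: a random forest.** We define some quantities before making any random choice.

For a vertex $r$ and nodes $w,w'$, let $\theta_r(w,w')$ be the largest $\theta$ such that $|\delta_w-\delta_{w'}|\ge\theta$ on at least a $5\eta$ fraction of the forks at $r$, or on at least a $5\eta$ fraction of the legs at $r$. Lemma C.3 applies with this $\theta$ and $\gamma=15\eta$. So the set $\mathcal B_r(w,w')$ of pairs violating (6) has density at most $30\eta$.

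For an arc $a$, let $\lambda'_a$ be the largest number such that $y_a(e)\ge\lambda'_a$ on at least $1/8$ of the edges. Define $\lambda''_a$ in the same way from $\bar y_a$, and put $\lambda_a=\lambda'_a+\lambda''_a$. By (2),

$$0\le\Delta_aD(e)\le\lambda_a\quad\text{for at least }3/4\text{ of the edges }e. \tag{7}$$

Now choose distinct vertices uniformly at random: $m$ *hubs*, and $2K$ ordered pairs for each hub. At each hub, use its first $K$ pairs as forks and the others as legs. These $2Km$ cherries form a forest $F$ with one hub in each nontrivial component. Some outcome has all of the following properties.

(a) For all $w,w'$ and each hub $r$, at least $\eta K$ chosen cherries at $r$ have $|\delta_w-\delta_{w'}|\ge\theta_r(w,w')$.

(b) For all $w,w'$ and each hub $r$, the set $\mathcal B_r(w,w')$ contains at most a $62\eta$ fraction of the pairs of other hubs.

(c) For each arc $a$, at least $K/40$ forks at the first hub have $y_a(uv)\ge\lambda'_a$, and at least $K/40$ legs there have $\bar y_a(uv)\ge\lambda''_a$.

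To see this, condition on the hub in question and apply Lemma C.2 in $V\setminus r$. For (b), first split the complete graph on the other $2K$ hub indices into $2K-1$ perfect matchings. Each matching is a uniform sample of $K$ disjoint pairs. For (c), the relevant densities are at least $1/8-2/n\ge1/10$. There are at most $2m^24^L$ applications, so the union bound succeeds. Fix such an outcome.

For each hub $r$, choose a spanning tree containing $F$ and all edges from $r$ to the other hubs. Let $f^r$ be its plan, and let $\bar f$ be the average of these plans.

The edge $uv$ is missing from a fork and present in a leg. So (c) and (3) give $\langle f^r,\lambda\rangle\le160\varepsilon$.

**Step 2: a metric on the nodes.** Define

$$d(w,w')=\frac1{\eta K}\sum_{\chi\text{ chosen}}|\delta_w(\chi)-\delta_{w'}(\chi)|+\zeta\,\mathbf 1[w\ne w'],$$

where $\zeta$ is $\varepsilon$ divided by the total mass of a plan. By (a), $\theta_r\le d$ for every hub $r$. Write $d_a$ for the distance between the ends of $a$. By (3), $\langle f^r,d\rangle\le20m\varepsilon/\eta+\varepsilon$. Apply the FRT theorem with weights $\bar f$. It yields partitions with

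$$\langle\bar f,\rho\rangle=O(Lm\varepsilon/\eta)=O_\alpha(L^4\varepsilon). \tag{8}$$

**Step 3: recentering.** Give each part a representative. A singleton represents itself, and a part of $\mathcal P_i$ inherits the representative of one of its largest subparts in $\mathcal P_{i-1}$. Let $w_i$ represent the part of $\mathcal P_i$ containing $w$.

Then $w_i=w$ for small $i$, and $w_i$ is a common node $w_*$ for large $i$. Also $d(w_{i-1},w_i)\le2^i$. Whenever $w_{i-1}\ne w_i$, the part containing $w$ at least doubles in size, so this happens for at most $L$ indices.

Let $[z]_h$ denote $z$ clipped to $[-h,h]$. Put $\mu_i=\mu(w_{i-1},w_i)$ and $M_w=\sum_i\mu_i$, and define

$$\begin{aligned}
Z_w(t)&=p_{w_*}(t)+2M_w+\sum_i\big[p_{w_{i-1}}(t)-p_{w_i}(t)-2\mu_i\big]_{15\cdot2^i},\\
Z_w(e)&=D_{w_*}(e)+M_w+\sum_i\big[D_{w_{i-1}}(e)-D_{w_i}(e)-\mu_i\big]_{15\cdot2^i}.
\end{aligned}$$

Set $X(t)=p(t)-Z(t)$. We show that $X$ is sparse and that $Z$ has small increments.

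Let $r$ be a hub. Suppose $\{u,v\}$ lies in none of the at most $L$ sets $\mathcal B_r(w_{i-1},w_i)$ with $w_{i-1}\neq w_i$. Since $\theta_r(w_{i-1},w_i)\le2^i$, no clipping occurs for $ruv$ or for $uv$, and the sums telescope. Hence $X_w(ruv)=0$ and $Z_w(uv)=D_w(uv)$. By (b), for every node $w$ and hub $r$,

$$X_w(ruv)=0\quad\text{for all but a }62\alpha\text{ fraction of the pairs }\{u,v\}\text{ of other hubs}. \tag{9}$$

Likewise, $Z_w(e)=D_w(e)$ for all but a $30\alpha+2/n$ fraction of all edges.

Next take an arc $a$ with $\rho_a=2^j$. Its ends have the same representatives at all levels $i\ge j$, so their clipped terms agree for $i>j$. At each end, the remaining clipped terms sum to at most $30\rho_a$ in absolute value. Thus, for all $t$ and $e$,

$$|\Delta_a(Z(t)-2M)|\le60\rho_a,\qquad|\Delta_a(Z(e)-M)|\le60\rho_a.$$

Since $60\alpha+4/n<3/4$, some edge $e$ satisfies (7) and has $Z(e)=D(e)$ at both ends of $a$. This edge shows that $|\Delta_aM|\le\lambda_a+60\rho_a$. Therefore

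$$|\Delta_aZ(t)|\le2\lambda_a+180\rho_a\quad\text{for every triangle }t. \tag{10}$$

**Step 4: nine hubs.** Apply Lemma C.1 to a uniformly random set of nine hubs. Accuracy gives $\xi_1=O(\varepsilon)$. By (2),

$$\Delta X(rsu)-y(rs)-y(ru)=\sigma(rsu)+y(su)-\Delta Z(rsu),\qquad(\Delta X(t))^-\le|\Delta Z(t)|.$$

So (3), (8), (10) and the bound on $\langle f^r,\lambda\rangle$ give $\mathbb E[\xi_2+\xi_3]=O_\alpha(L^4\varepsilon)$.

In a term of $\xi_4$, condition on $r$ and $s$. The weights $f^r_ay_a(rs)$ are then fixed and sum to at most 3. The pair $\{u,v\}$ is uniform among the remaining hub pairs, so (9) gives $\mathbb E\xi_4=O(\alpha)$. Hence

$$\xi_0\le O(\alpha)+O_\alpha(L^4\varepsilon).$$

Fix $\alpha$ so that the first term is at most $\xi_0/2$. The proposition follows. □

*Proof of Theorem 2.4.* Let $n_0=\lceil CL^4\rceil$, which is at most $n$ when $c$ is small. Choose $k=\lfloor n/n_0\rfloor$ vertex-disjoint copies of $K_{n_0}$ in $K_n$. Let $A$ be the linear map that averages the restrictions of a vector to these copies. Hölder's inequality gives $\|Az\|_\infty\le k^{-1/q}\|z\|_q$.

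Every point of $A(\mathrm{conv}\,\mathcal H)$ satisfies the box and triangle inequalities. Conversely, repeat any spanning tree of $K_{n_0}$ in all copies and extend it to a spanning tree of $K_n$. The extension adds no edge inside a copy, so $A$ maps it to the original tree.

Let $h=\mathrm{dist}_q(\pi(Q),\mathrm{conv}\,\mathcal H)$. The layer with read-out $A\circ\pi$ is therefore $3hk^{-1/q}$-accurate on $K_{n_0}$. Proposition C.4 gives $h\ge c_0k^{1/q}/(3L^4)$. Finally, $k\ge n/(2n_0)$ and $L=O(\log N)$. □

### C.3 Proof of Theorem 2.6

**Upper bound.** Take a node for each $S\subseteq V$ containing a fixed vertex $v_0$. For $u\in S$ and $v\notin S$, add a unit-capacity arc from $S$ to $S\cup\{v\}$ that reads out the edge $uv$. The paths from $\{v_0\}$ to $V$ read out exactly the spanning trees, so the unit flows project onto $P_n$. The conversion in Section 2.1 gives a layer of size $O(n^22^n)$.

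**Cells.** For the lower bound, assume $\pi(Q)=P_n$ and take $\varepsilon=0$. For a forest $F$, let $Q_F$ be the set of plans whose read-out equals 1 on all edges of $F$. Let $A_F$ be the set of arcs used by these plans. The **cells** of $F$ are the connected components of $(W,A_F)$.

The conditions $\langle f,\bar y(e)\rangle=0$ for $e\in F$ only force arcs to vanish. So $Q_F$ consists of all plans supported on $A_F$, and it is a Cartesian product over the cells. By (3), $\delta(\chi)$ is constant on each cell whenever $\chi\subseteq F$.

For $e\in T$, let $Y^T_e$ be the probability distribution on arcs with weights $f^T_ay_a(e)$.

**Lemma C.5.** *Suppose $(V,F)$ has at least three components, and let $\mathcal C$ be a cell of $F$. Then $Y^T_e(\mathcal C)$ is the same for all spanning trees $T\supseteq F$ and all $e\in T\setminus F$.*

*Proof.* For $J\subseteq E$, put

$$g(J)=\max_{f\in Q_F}\ \sum_{a\in\mathcal C}\sum_{e\in J}f_ay_a(e).$$

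Since $Q_F$ is a product, any plan maximizing $\sum_{e\in J}x_e$ over $Q_F$ attains $g(J)$ on $\mathcal C$. In particular, $Y^T_e(\mathcal C)=g(\{e\})$.

Let $e,e',e''$ join three components of $F$ in a cycle. A tree containing $F$ has at most two of these edges, and any two occur together in some such tree. Hence

$$g(\{e\})+g(\{e''\})=g(\{e,e',e''\})=g(\{e'\})+g(\{e''\}),$$

so $g(\{e\})=g(\{e'\})$. Any two edges between components are linked by a chain of such triples. □

*Proof of the lower bound.* Let $\eta$ be a small constant and $K=\lfloor\eta n/20\rfloor$. Suppose that $n$ is large and $N\le e^{\eta K/10}$. Then $O(N^2)$ applications of Lemma C.2 succeed together with probability $1-o(1)$.

**Step 1: sparse potentials.** Let $F$ consist of $K$ random vertex-disjoint cherries, sampled as ordered triples. Consider the following sets of cherries:

- for each pair of nodes, those with $\delta_w\ne\delta_{w'}$;
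- for each arc, those whose missing edge has $y_a>0$;
- for each arc, those whose first edge has $\bar y_a>0$.

Fix $F$ so that each of these sets has density at most $3\eta$ whenever the sample misses it.

Two nodes in one cell of $F$ then have different defects on at most a $3\eta$ fraction of the cherries. Such cherries occur on at most a $9\eta$ fraction of the triangles. So Lemma C.3 applies at some vertex $r$, with $\gamma=9\eta$ and $\theta=0$. It shows that $D_w-D_{w'}=\mu(w,w')$ on all but a $19\eta$ fraction of the edges. For small $\eta$, this forces

$$\mu(w,w'')=\mu(w,w')+\mu(w',w'')$$

within each cell.

An arc $a\in A_F$ has $\Delta_aD(e)=0$ on all but a $6\eta$ fraction of the edges, by (2), (3) and the choice of $F$. So $\mu$ vanishes between its ends, and hence throughout each cell.

Choose one node in each cell, and subtract its values of $p$ and $D$ from all nodes of that cell. This preserves (2) on $A_F$, which supports every plan used below. Now every node has $D_w(e)\ne0$ on at most a $19\eta$ fraction of the edges, and $\delta_w(\chi)\ne0$ on at most a $3\eta$ fraction of the cherries.

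Let $U$ be the set of vertices untouched by $F$. Since $|U|\ge(1-\eta)n$, these fractions at most double inside $U$.

**Step 2: a bound valid for every tree.** Let $\chi$ be a cherry in $U$. Take a spanning tree $T\supseteq F\cup\chi$ and an edge $e\in T\setminus(F\cup\chi)$. Let $\beta(\chi)$ be the probability that $\delta(\chi)\ne0$ at the ends of an arc drawn from $Y^T_e$. The defect is constant on the cells of $F\cup\chi$. By Lemma C.5, $\beta(\chi)$ therefore depends on neither $T$ nor $e$.

Draw $K$ disjoint cherries $\chi_i$ in $U$, extend them and $F$ to a spanning tree, and let $e$ be one of the added edges. Using this one tree and edge for all $i$ gives

$$\frac1K\sum_i\beta(\chi_i)\le\max_w\frac1K\,\#\{i:\delta_w(\chi_i)\ne0\}.$$

By Lemma C.2, the right side is at most $14\eta$ with probability $1-o(1)$. So the mean of $\beta$ over the cherries in $U$ is at most $15\eta$.

**Step 3: sparsity at a hub.** For $r\in U$, draw $2K$ disjoint ordered pairs in $U\setminus r$. Use half as forks at $r$ and half as legs, and join all remaining vertices of $U$ to $r$. Extend this together with $F$ to a spanning tree $T_r$. Only $K$ vertices of $U\setminus r$ are not adjacent to $r$ in $T_r$.

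Let $\kappa_r(w)$ be the fraction of pairs $\{u,v\}\subset U\setminus r$ for which some cherry on $ruv$ has $\delta_w\ne0$. Let $\hat\kappa_r(w)$ be the fraction of the $2K$ sampled cherries with $\delta_w\ne0$. Apply Lemma C.2 to forks and legs separately. With probability $1-o(1)$,

$$\kappa_r(w)\le12\hat\kappa_r(w)+9\eta\quad\text{for all }w.$$

An edge $e\in T_r\setminus F$ lies in at most one sampled cherry. At either end of an arc drawn from $Y^{T_r}_e$, the mean of $\hat\kappa_r$ is thus at most $1/(2K)$ plus the average of $\beta$ over the sampled cherries. When $r$ is uniform in $U$, each sampled cherry is uniform among the cherries in $U$. By Step 2, we can fix the trees $T_r$ so that

$$\mathbb E_r\ \max_{e\in T_r\setminus F}\ \mathbb E_{(w,w')\sim Y^{T_r}_e}\big[\kappa_r(w)+\kappa_r(w')\big]=O(\eta). \tag{11}$$

If all three defects on $ruv$ vanish at $w$, then $p_w(ruv)=2D_w(uv)$. By Step 1, it follows that $p_w(ruv)\ne0$ for at most a $\kappa_r(w)+O(\eta)$ fraction of the pairs in $U\setminus r$.

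**Step 4: nine vertices.** Choose a uniformly random nine-element set $R\subset U$. For small $\eta$, with probability at least $1/2$ we have $rs\in T_r$ for all distinct $r,s\in R$. Call this event $\mathcal G$.

On $\mathcal G$, apply Lemma C.1 with $f^r=f^{T_r}$ and $X=p$. Exactness, (2) and (3) give $\xi_1=\xi_2=\xi_3=0$, so $\xi_4\ge\xi_0$. On the other hand, conditioning on $r$ and $s$ in each term and using (11) gives $\mathbb E[\xi_4\mathbf 1_{\mathcal G}]=O(\eta)$.

Thus $\xi_0/2\le O(\eta)$, which is false for a small enough constant $\eta$. We conclude that $N>e^{\eta K/10}=2^{\Omega(n)}$. □
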